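# Near-optimal arbors for arbitrary wiring diagrams: a rule in the plane and its failure in space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given the positions of cell bodies and a list of connections, how long must each axon and dendrite be? I study this question for arbitrary wiring diagrams, in the model where arbors may overlap freely and a synapse requires an intersection. Arbor lengths obey simple linear inequalities: an arbor and any set of its partners must together have enough wire to join their cell bodies. In the plane these inequalities are also sufficient, up to a factor of 30 for all arbors simultaneously. They yield, in polynomial time, a layout within a factor of 61 of the least wiring volume. Factors arbitrarily close to one are unattainable unless P = NP. In three dimensions the worst-case loss of the inequalities is exactly of order $\sqrt{\log\Delta}$, where $\Delta$ is the largest number of partners of an arbor. There, unless P = NP, no polynomial-time algorithm determines the least volume within any constant factor.

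## I. INTRODUCTION

The principle of wiring economy explains the shapes of neurons as the cheapest way to make their connections [1,2]. To use it, one has to pass from a wiring diagram to the arbors that implement it. This is difficult because either partner can supply the wire for a synapse, and one branch can serve many synapses. The shape of each arbor therefore depends on the shapes of the others.

Chklovskii [3] posed this problem for a uniform topographic projection between two layers. He assumed that one layer forms meshes and optimized the mesh size, concluding that the sparser layer should have the wider arbors. His aim was a rule linking morphology to connectivity. He also identified the main obstacle to applying it: a real neuron takes part in several projections, any of which may set its size.

Here I remove the assumptions of uniformity, topography, two layers and mesh-shaped arbors. For planar circuits I prove the following rule.

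*Up to a universal factor, a set of arbor lengths can implement a wiring diagram exactly when each arbor, together with any subset of its partners, has enough wire to join their cell bodies.*

Thus consistency of the whole circuit reduces to linear conditions on one arbor and its partners at a time. In space I find the exact order by which this rule fails in the worst case. I also show that, unless P = NP, no efficiently computable rule gives the least volume in space within a constant factor.

The closest earlier work on arbitrary diagrams comes from networking. Chakinala et al. [4] studied the same problem on graphs, as push–pull multicast. They solved it on trees and obtained an $O(\log n)$ approximation on $n$-node graphs. I know of no better earlier guarantee in the plane or in space. Joining given points by a single tree is the Steiner problem, which can be approximated arbitrarily well in any fixed dimension [5]. A separation between plane and space is known for the shortest tour of a set of lines, although there only factors close to one have been excluded in space [6].

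Sections II–IV treat one, two and three dimensions. Section V discusses uses and limits of the results. Proofs are in Methods.

## II. ARBITRARY WIRING IN ONE DIMENSION

I first fix the notation for all dimensions. A *wiring diagram* is a bipartite graph on $n$ arbors, with axons on one side and dendrites on the other. Adjacent arbors are *partners*. Each arbor $v$ has a root $x_v\in\mathbb R^d$, its cell body, and a cross-section $h_v>0$. Roots may coincide. Let $\Delta$ be the largest number of partners of an arbor, or 2 if that is larger.

A *layout* assigns to each $v$ a connected finite union of segments $T_v$ containing $x_v$, so that the sets of partners intersect. A single point is allowed. Loops can be removed without losing contacts, so these sets may be taken to be trees. As in [3], wires do not obstruct one another, and an intersection need not be a synapse. The volume of a layout is

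$$W=\sum_v h_v|T_v|,$$

where $|T|$ denotes length. Its infimum is $W^*$. A *budget* $t=(t_v)$, with $t_v\ge0$, is *feasible* if some layout has $|T_v|\le t_v$ for all $v$. In statements about algorithms the data are rational.

On a line each arbor is an interval $[x_v-l_v,\,x_v+r_v]$. Partners with $x_u\le x_v$ meet exactly when $r_u+l_v\ge x_v-x_u$. The problem is therefore a linear program, in agreement with the tractability of trees found in [4].

## III. ARBITRARY WIRING IN TWO DIMENSIONS

Let $S$ be a set of partners of $v$. Write $\mathrm{St}(v,S)$ for the length of a shortest tree joining $x_v$ and the roots of $S$. In any layout the arbors of $v$ and $S$ form a connected set. Every feasible budget, in any dimension, therefore satisfies the *star inequalities*

$$t_v+\sum_{u\in S}t_u\ \ge\ \mathrm{St}(v,S)\qquad\text{for all }v\text{ and all sets }S\text{ of its partners.}\tag{1}$$

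**Theorem 1.** *For every wiring diagram in the plane, if $t$ satisfies (1), then $30t$ is feasible.*

The inequalities give each arbor a short skeleton that comes near each partner, where "near" is measured by that partner's budget. Each arbor also surrounds its own root with a loop. In the plane, a larger arbor that comes near the root must cross the loop.

By Theorem 1, the minimum of $\sum h_vt_v$ subject to (1) lies between $W^*/30$ and $W^*$. A nearly optimal layout can also be computed.

**Theorem 2.** *In the plane, a layout of volume at most $61W^*$ can be found in polynomial time. There is a constant $\eta>0$ such that approximating $W^*$ within a factor $1+\eta$ is NP-hard, even with equal cross-sections.*

To recover the result of [3], take square lattices of input and output roots with densities $n_1,n_2$. Connect all pairs within a distance $R$ that is large compared with both spacings. Give the axons a common budget $t_a$ and the dendrites a common budget $t_d\ge t_a$.

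Any $m$ points in a disc of radius $R$ can be joined with length $O(R\sqrt m)$ [7], and evenly spread points need this much. Up to constants, the inequalities centered on dendrites thus read $t_d+mt_a\gtrsim R\sqrt m$ for $1\le m\lesssim n_1R^2$. Taking the worst $m$ gives

$$t_d\,\bigl(t_a+n_1^{-1/2}\bigr)\gtrsim R^2.\tag{2}$$

This implies $t_d\gtrsim R$, and hence the inequalities centered on axons. Now minimize $n_1h_at_a+n_2h_dt_d$. In the regime $n_1^{-1/2}\ll t_a\ll t_d$ the minimum has $R/t_a\asymp\sqrt{n_1h_a/(n_2h_d)}$, which is Chklovskii's ratio of arbor widths.

## IV. ARBITRARY WIRING IN THREE DIMENSIONS

In space a loop encloses nothing. Its natural replacement is a cage with $m$ bars per side, which costs a factor $m$. A passing arbor then reaches a bar with a spine $m$ times shorter than the cage. An arbor may need such spines for about $\log\Delta$ different sizes of partner. The total factor is $m+(\log\Delta)/m$, and its minimum turns out to be the correct order.

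**Theorem 3.** *There are constants $C,c>0$ with the following properties in $\mathbb R^3$.*

*(a) If $t$ satisfies (1), then $C\sqrt{\log\Delta}\;t$ is feasible. A layout of volume at most $C\sqrt{\log\Delta}\;W^*$ can be found in polynomial time.*

*(b) There are diagrams with arbitrarily large $\Delta$, and budgets $t$ satisfying (1), for which $W^*\ge c\sqrt{\log\Delta}\,\sum_v h_vt_v>0$.*

One might hope that a better rule restores a constant factor. The next theorem excludes every efficient one.

**Theorem 4.** *In $\mathbb R^3$, approximating $W^*$ within any constant factor is NP-hard, even with equal cross-sections. For some $c>0$, no polynomial-time algorithm achieves the factor $c\log\log n/\log\log\log n$ for all large $n$, unless every problem in NP can be solved in quasi-polynomial time.*

The proof uses a cable of nearly parallel dendrites. A side branch of relative size $\sigma$ adds relative length $\sigma$, whereas a gentle bend of that size adds only about $\sigma^2$. Dendrites can therefore gather cheaply at prescribed places, and choosing which places each axon visits encodes a hard problem. Repeating the construction at many scales makes these choices dominate the volume. The summation of squared bends over scales is familiar from Jones's traveling salesman theorem [8].

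## V. DISCUSSION

### A. Morphology and connectivity

Theorem 1 resolves, up to a constant, the difficulty of several projections in a planar circuit. Suppose each arbor takes part in at most $q$ projections, and a budget satisfies (1) for each projection separately. Then $q$ times that budget satisfies (1) for the whole circuit, because trees through $x_v$ can be united. For topographic circuits with one budget per cell class, there is one condition of the form (2) per projection.

The rule can also be read backwards. Measured arbor lengths and cell-body positions exclude any set of partners that violates (1). In the plane, a diagram that passes all these tests can be built with 30 times the measured lengths. Up to that factor, the tests exhaust what lengths and positions alone can exclude.

### B. Limits of the model and the results

The constants are not optimized, and I have made no comparison with anatomical data. Excluded volume and conduction delay are absent from the model. When excluded volume matters, spines save space for a different reason [9].

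The negative results concern the worst case and use many length scales. They do not show that actual cortical circuits are hard to optimize. In three dimensions, the best factor achievable in polynomial time remains undetermined between the bounds of Theorems 3(a) and 4.

## VI. METHODS

I use two elementary facts repeatedly.

*Packing.* If a connected set $T$ contains the center of an open ball of radius $\rho$ and leaves the ball, its length inside is at least $\rho$. Hence $T$ contains at most $1+2|T|/\rho$ points at mutual distances at least $\rho$.

*Normalization.* An arbor of integer cross-section $h$ can be replaced by $h$ copies of cross-section one, with the same root and partners. This preserves $W^*$, since all copies may imitate the shortest. Moving every root by at most $\rho$ changes $W^*$ by at most $\rho\sum h_v$, so roots may be made rational.

Both constructions start from one selection, of a kind used for tours of discs [10] and in facility location [11]. Fix $t$ and $v$, and examine the partners $u$ in nondecreasing order of $t_u$. Keep $u$ if $x_u$ is farther than $3t_u$ from $x_v$ and from all roots already kept. Call the kept set $S_v$.

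**Lemma 1.** *Let $Y_v$ be a tree through $x_v$ and the roots of $S_v$, with $|Y_v|\le t_v+\sum_{u\in S_v}t_u$. Then $|Y_v|\le3t_v$, and $Y_v$ passes within $3t_u$ of $x_u$ for every partner $u$.*

*Proof.* The second claim follows from the selection rule. The open balls of radius $3t_u/2$ about the kept roots are disjoint and miss $x_v$. By packing, $\sum_{u\in S_v}t_u\le\frac23|Y_v|$. Thus $|Y_v|\le t_v+\frac23|Y_v|$. ∎

If (1) holds, such a *skeleton* $Y_v$ exists for every $v$. Auxiliary symbols below are local to each proof.

### A. Two dimensions

**Proof of Theorem 1.** Let $T_v$ consist of $Y_v$, the boundary of the axis-parallel square of half-side $3t_v$ centered at $x_v$, and a spoke from $x_v$ to that boundary. Its length is at most $(3+24+3)t_v$.

Let $u,v$ be partners with $t_u\le t_v$. By Lemma 1, $T_v$ meets the closed square of $u$. It does not lie in the interior of that square, because it contains the boundary of a square at least as large. Being connected, it meets the boundary of the square of $u$, which belongs to $T_u$. This includes the case $t_u=0$. ∎

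**Proof of Theorem 2: the algorithm.** The case $W^*=0$, in which all partners share their roots, is trivial. Round distances up to rationals, by factors at most $1.001$. In (1), replace $\mathrm{St}(v,S)$ by the length of a minimum spanning tree in the rounded distances. This length is at most $2.002\,\mathrm{St}(v,S)$. The resulting polyhedron $K$ is closed upwards and contains $2.002$ times every feasible budget.

Given $t\ge0$, test only the $n$ inequalities with $S=S_v$. If they hold, the spanning trees are skeletons, and we obtain a layout of volume at most $30\sum h_vt_v$. If one fails, it separates $t$ from $K$. Following the round-or-cut method [12], run the ellipsoid algorithm [13] with this test on $\{t\ge0:\sum h_vt_v\le B\}$.

When $B\ge2.01W^*$, the intersection of this set with $K$ contains a box whose volume is at least inverse exponential in a polynomial of the input size. The algorithm then finds a $t$ that passes the test. Try successive powers of $1.001$ for $B$, starting below the lower bound $(\min h_v)\max_{uv}|x_u-x_v|$ on $W^*$, where the maximum is over partners. Success comes after polynomially many trials, with $B\le2.02W^*$. The volume is at most $61W^*$.

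**Proof of Theorem 2: hardness.** The square with corners $(\pm1,\pm1)$ has exactly two shortest connecting trees, of equal length $\sigma$. One, $A_0$, has branch points $(\pm(1-1/\sqrt3),0)$. The other, $A_1$, is its rotation by $90^\circ$. Let $B_i$ be $A_i$ rotated by $45^\circ$. All four trees contain the origin.

Let $p\approx(0.555,0.230)$ be the nonzero point of $A_0$ at polar angle $22.5^\circ$. Reflection in the line through $0$ and $p$ exchanges $A_i$ and $B_i$. Let $F_{ij}$ be the least length of a connected set containing $p$ and meeting $A_i$ and $B_j$. Then

$$F_{00}=0,\qquad F_{11}\le|p|<0.61,\qquad F_{01}=F_{10}=\operatorname{dist}(p,A_1)>0.44 .$$

Rotation by $90^\circ$ flips both indices. Consider two axons, rooted at $p$ and at its rotation, that must each meet $A_i$ and $B_j$. Their least total length is $E=F_{00}+F_{11}$ if $i=j$, and $E+\kappa$ otherwise, where $\kappa>0.27$. Call this pair an equality test. Reflection in the horizontal axis fixes each $A_i$ and exchanges $B_0$ and $B_1$, so the reflected pair is an inequality test.

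Take a cubic graph with $N$ vertices, and let $\nu$ be the least number of edges left uncut by a bipartition. For some $\eta_0>0$, estimating $\nu$ within $\eta_0N$ is NP-hard [14].

For each vertex $a$ create dendrites $v_a,v'_a$ of cross-section $h$. Root $v_a$ at a corner of the first square and $v'_a$ at a corner of the rotated square. Give each dendrite three private *anchor* axons of cross-section $2h$, rooted at the other corners of its square. Using axons of cross-section one, put three equality tests on $(v_a,v'_a)$. For each edge $ab$, oriented arbitrarily, put one inequality test on $(v_a,v'_b)$.

The least number of violated tests is $\nu$, because making $v'_a$ agree with $v_a$ repairs three tests and breaks at most three. So the best layout with exact shortest trees and point anchors has volume

$$W_0=(2h\sigma+\tfrac92E)N+\kappa\nu .$$

In a general layout, suppose a dendrite has length $\ell$ and its anchors have total length $\ell'$. Its excess $e=\ell+2\ell'-\sigma$ is at least $\ell'$. For every $\varepsilon>0$ there is $\delta>0$ such that $e\le\delta$ places the dendrite within distance $\varepsilon$ of one of its two trees. Indeed, if $e\to0$, the theorems of Blaschke and Gołąb [15] give a subsequence converging to a continuum of length at most $\sigma$ through all four corners. That continuum is a shortest tree.

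Take an integer $h\ge12/\delta$, and replace all dendrites by exact trees with point anchors. Each dendrite has at most 12 test axons. If $e>\delta$, the replacement saves at least 12, which pays for extending these axons to the origin. If $e\le\delta$, use the nearby tree and extend each axon by at most $\varepsilon$. Hence $W_0-24\varepsilon N\le W^*\le W_0$.

Fix $\varepsilon$ small compared with $\kappa\eta_0$. Since $W_0=O(N)$, a sufficiently accurate constant-factor approximation of $W^*$ estimates $\nu$ within $\eta_0N$. Normalization gives equal cross-sections. ∎

### B. Three dimensions: the loss of the rule

**Proof of Theorem 3(a).** Put $m=\lceil\sqrt{\log\Delta}\rceil$. Let $s_v$ be the power of two in $[3t_v,6t_v)$, with $s_v=0$ if $t_v=0$. Attach to $Y_v$, at $x_v$, an axis-parallel segment of length $2s_v$.

For $t_v>0$, take a $7\times7\times7$ block of cubes of the lattice $s_v\mathbb Z^3$ whose central cube contains $x_v$. Rule every face of every cube into $m\times m$ squares. These rulings form the *cage* of $v$. Join it to $x_v$. Skeleton and cage have total length $O(mt_v)$.

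For each power of two $s$ with $s_v/\Delta<s\le s_v$, choose $O(t_v/s)$ points of $Y_v$ such that every point of $Y_v$ is within $s$ of one of them. For each chosen point take a cube of $s\mathbb Z^3$ containing it. The skeleton leaves this cube, so it meets a face. From that meeting point add a spine of length at most $s/m$ to a ruling of the face. All the spines of $v$ have total length $O(t_v(\log\Delta)/m)$.

Let $u$ be a partner with $t_u\le t_v$. If $s_u>s_v/\Delta$, a chosen point of scale $s_u$ lies within $2s_u$ of $x_u$. Its cube belongs to the block of $u$, so its spine touches the cage of $u$. Otherwise join $Y_v$ directly to $x_u$, with length at most $s_v/\Delta$. These direct joins total at most $s_v$.

Thus $|T_v|=O(\sqrt{\log\Delta})\,t_v$. The algorithm of Theorem 2 supplies skeletons in any dimension, which gives the second claim. ∎

**Proof of Theorem 3(b).** Write points as $p=(\bar p,z)$, with $\bar p\in\mathbb R^2$ and height $z$. Take a random line $\ell(z)=a+zb$, with $a,b$ independent and uniform in $[0,1)^2$.

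*The diagram.* A *station* is a pair $(s,y)$ with $s\in\{2^{-1},\dots,2^{-k}\}$ and $y\in\{s,2s,\dots,1\}$. The sum of $s$ over all stations is $k$. For each station divide $[0,2)^2$ into half-open squares $D$ of side $s$. Root one axon at a corner of each $D$, at height $y$. The line *selects* this axon if $\ell(y)\in D$. The cross-section of an axon is its probability of selection divided by $k$. Discard axons of probability zero.

For each set of axons that is the selected set with positive probability, create a dendrite with exactly these partners. Its root is the origin, and its cross-section is that probability. The selected set is determined by $2^{O(k)}$ hyperplanes in the four-dimensional space of $(a,b)$. Hence $2^k\le\Delta\le2^{O(k)}$.

Give dendrites budget 4 and axons of scale $s$ budget $2s$. Then $\sum h_vt_v=6$. The path from the origin through $(a,0)$ to $(a+b,1)$ is shorter than 4 and passes within $2s$ of each selected root. This proves (1) at dendrites. It also holds at axons, whose partners are all rooted at the origin, at distance at most 3.

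*Axons usually miss the line.* Fix a layout of volume $W$. Put $\lambda=4W+1$ and $\varepsilon=c_0/\lambda$, where $c_0\le1$ is a small absolute constant. The function $\phi(p)=|\bar p-\ell(z)|$ is 2-Lipschitz. For a given station put $r(p)=\max(1,|z-y|/s)$.

Call an axon *short* if $|T_u|\le\lambda s$. Call a station *good* for $\ell$ if its selected axon $u$ is short and

$$\phi(p)>\varepsilon s\,r(p)^{3/2}\qquad\text{for all }p\in T_u.\tag{3}$$

The density of $\ell(z)$ is at most one, and that of $(\ell(y),\ell(z))$ is at most $|z-y|^{-2}$. For a fixed point $p$, therefore,

$$\Pr\bigl[\ell(y)\in D,\ \phi(p)\le\rho\bigr]\le\pi\rho^2/r(p)^2 .$$

Fix a short axon $u$, so that $r\le\lambda$ on $T_u$. For $1\le2^i\le\lambda$ put $\rho_i=\varepsilon s\,2^{3(i+1)/2}$. Choose a maximal $\rho_i$-separated subset of $\{p\in T_u:2^i\le r(p)<2^{i+1}\}$. If (3) fails in this part of $T_u$, then $\phi\le3\rho_i$ at a chosen point. By packing, the probability that $u$ is selected and (3) fails is at most

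$$\sum_i\Bigl(1+\frac{2\lambda s}{\rho_i}\Bigr)\frac{9\pi\rho_i^2}{4^i}
=O\Bigl(s^2\sum_i\bigl(\varepsilon^22^i+\varepsilon\lambda2^{-i/2}\bigr)\Bigr)=O(c_0s^2).$$

A station has at most $4/s^2$ axons. For small $c_0$, these failures thus have total probability at most $1/4$ at each station.

The expected total length of the selected axons is at most $kW$. So the expected sum of $s$ over stations whose selected axon is not short is at most $kW/\lambda\le k/4$. It follows that

$$\mathbb E\sum_{\text{good}}s\ \ge\ k/2.\tag{4}$$

*Dendrites pay for the misses.* Fix $\ell$. Let $T$ be its dendrite together with the segment from the origin to $(a,0)$, a point where $\phi=0$. For each good station choose a point $p$ of contact with the selected axon. On the ball of radius $\phi(p)/4$ about $p$, the function $\phi$ lies between $\phi(p)/2$ and $3\phi(p)/2$. So $T$ leaves this ball and has length at least $\phi(p)/4$ inside it. Spread a charge $\varepsilon s$ uniformly over that length.

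Consider a point $q\in T$ with $\phi(q)=\rho$, and a station of scale $s$ that charges it. Put $\xi=\rho/(\varepsilon s)$. The station contributes density at most $6/\xi$. By (3), $r(p)\le(2\xi)^{2/3}$, and in particular $\xi\ge1/2$.

Shortness gives $\phi(p)\le4\lambda s$, so $\rho/s\le6/\varepsilon$. Hence

$$\rho/s\le(\varepsilon\xi)^{2/3}(6/\varepsilon)^{1/3}\le2\xi^{2/3}.$$

The height of $q$ differs from $y$ by at most $sr(p)+\rho/2=O(s\xi^{2/3})$. Only $O(\xi^{2/3})$ stations of scale $s$ can therefore charge $q$, with total density $O(\xi^{-1/3})$. As $s$ varies, $\xi$ runs through a geometric progression bounded below by $1/2$. The total density is $O(1)$.

Thus $\varepsilon\sum_{\text{good}}s=O(|T|)$. Taking expectations and using (4) gives $\varepsilon k=O(W+2)$, that is, $k=O((W+1)^2)$. For large $k$, $W$ is at least a constant times $\sqrt{\log\Delta}$. ∎

### C. Three dimensions: hardness

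Given an integer $\alpha\ge2$ and a Boolean formula, I construct a diagram with $W^*\le11$ if the formula is satisfiable and $W^*\ge\alpha$ otherwise.

**The combinatorial input.** I use the following consequence of the PCP and parallel repetition theorems [16,17]. There is $\gamma>0$ such that, for every $r$, a 3SAT formula of size $n_0$ can be converted in time $n_0^{O(r)}$ into a bipartite graph with these properties.

- Each left vertex $u\in U$ has $3^r$ neighbors and $7^r$ labels.
- Each right vertex $w$ has $5^r$ neighbors and $2^r$ labels.
- Each edge carries a map $\pi_{uw}$ from left to right labels. A labeling satisfies the edge if this map sends the label of $u$ to that of $w$.
- If the formula is satisfiable, some labeling satisfies all edges. Otherwise none satisfies more than a fraction $2^{-\gamma r}$.

Put $\beta=1000\alpha$, $\mu=1/(100\beta^3)$ and $m=4\mu^{-\beta}$. Choose $r=O(\alpha\log\alpha)$ so that

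$$m^2\bigl(\beta5^{-r}+\beta^22^{-\gamma r}\bigr)\le1/12.\tag{5}$$

Color $U$ greedily with $2^{O(r)}$ colors so that distinct vertices at distance at most four have different colors. A *slot* is a pair consisting of a color and a left label. There are $Q=2^{O(r)}$ slots.

A random *item* is a tuple $(w,u_1,\dots,u_m,S)$. Here $w$ is a uniform right vertex, and the $u_i$ are independent uniform neighbors of $w$. The set $S$ omits each right label independently with probability $\mu$, as in biased long-code reductions [18]. A slot with label $b$ *serves* the item if some $u_i$ has the color of the slot and $\pi_{u_iw}(b)\in S$.

**Lemma 2.** *Suppose the formula is unsatisfiable. Let $U_0$ contain at least half of $U$, and give each $u\in U_0$ a set $L_u$ of at most $\beta$ slots. With probability at least $1/8$, a random item lists some $u_i\in U_0$ such that no slot of $L_{u_i}$ serves it.*

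*Proof.* Let $A(u)$ be the set of labels of those slots in $L_u$ that have the color of $u$. Let $F(u)$ be the set of vertices at distance two from $u$ whose color occurs in $L_u$. Take both sets empty outside $U_0$. Both have size at most $\beta$, the second by the coloring.

For $i\ne l$, the probability that $u_l\in F(u_i)$ is at most $\beta5^{-r}$. The probability that $\pi_{u_iw}A(u_i)$ meets $\pi_{u_lw}A(u_l)$ is at most $\beta^22^{-\gamma r}$. To see this, label each $u$ randomly from $A(u)$. Label each $w$ by projecting an independent random element of $A(u')$ from a random neighbor $u'$. Use arbitrary labels where these sets are empty. The expected fraction of satisfied edges is at least $\beta^{-2}$ times the probability in question.

Each $u_i$ is uniform in $U$. So with probability at least $1/3$, at least $m/4$ indices have $u_i\in U_0$. By (5), with probability at least $1/4$ this happens and none of the preceding coincidences occurs.

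In that case $L_{u_i}$ can serve the item only through $u_i$ itself. It fails to do so if $S$ misses $\pi_{u_iw}A(u_i)$. These sets are disjoint, so the failures are independent, each with probability at least $\mu^\beta$. One of them occurs with probability at least $1-1/e>1/2$. ∎

**The cable.** Put

$$N=Q/\mu,\quad P=N^2,\quad k=P/\mu,\quad M=1000\beta^2kQ,\quad \delta=1/(20\beta),$$

and let $H_j=M^{-j}$ and $s_j=H_j/P$. At each level $j=1,\dots,k$, divide the heights $[0,1]$ into *periods* of length $H_j$. Divide each period into $Q$ equal *slabs*, one for each slot.

A random *role* consists of three independent parts:

- a random item;
- a uniform *column* $g\in\{0,\dots,N-1\}^2$;
- a uniform *offset* $y\in\{0,\delta,\dots,(2\beta-1)\delta\}^2$.

There are $4\beta^2$ offsets, all with $|y|<1/7$. A sequence of $k$ independent roles defines functions $f_j:\mathbb R\to\mathbb R^2$ by

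$$f_0=0,\qquad f_j(z)=f_{j-1}(z)+s_j\bigl(g_j+(1-\Lambda_j(z))\,y_j\bigr).$$

To define $\Lambda_j$, note inductively that $f_{j-1}$ is affine on each level-$j$ period, because $2Q$ divides $M$. Call the period *live* if $|f'_{j-1}|\le1$ there. In a live period, on each slab whose slot serves the $j$th item, $\Lambda_j$ is the tent with value 0 at the ends and 1 at the midpoint. Everywhere else $\Lambda_j=0$.

The increment $f'_j-f'_{j-1}$ has norm at most $Q/P$ and vanishes outside live periods. So every $f_j$ is 2-Lipschitz. The increment also has mean zero on each level-$j$ period, so it is orthogonal to $f'_{j-1}$ in $L^2[0,1]$. Therefore $\int_0^1|f_j'|^2\le kQ^2/P^2=\mu$. At each level, the periods that are not live have total length at most $\mu$. Summing the later terms of the recursion gives

$$|f_k-f_j|\le3Ns_{j+1}\le H_{j+1}\le s_j/(1000\beta^2)\qquad(0\le j\le k).\tag{6}$$

Create one dendrite for each sequence of $k$ roles. Its root is $(f_k(0),0)$, and its cross-section is the probability of the sequence.

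Create one axon for each level $j$, prefix of $j-1$ roles, level-$j$ period $I$, and $u\in U$. Its root is $(f_{j-1}(z_I),z_I)$, where $z_I$ is the bottom of $I$. Its cross-section is the probability of the prefix divided by $k|U|$. Its partners are the dendrites with that prefix whose $j$th item lists $u$.

Write $T_v$ for a random dendrite and $T_u$ for a random axon, with $j$, $I$ and $u$ uniform. Then

$$W=\mathbb E|T_v|+\mathbb E\bigl(|T_u|/H_j\bigr).\tag{7}$$

**Satisfiable formulas.** Fix a satisfying labeling. For a given prefix, call the points $(f_{j-1}(z)+s_jg,\,z)$ the column centers at height $z$. A path of length at most $Ps_j=H_j$ visits all of them, starting at $g=0$.

The axon for $u$ uses two such paths. One lies at height $z_I$. The other lies at the midpoint of the slab of $I$ belonging to the color and label of $u$. Join them along the graph of $f_{j-1}$. The length is at most $5H_j$.

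Each dendrite follows the graph of $f_k$ over $[0,1]$, which has length less than 3. Add two kinds of horizontal spines.

1. At the midpoint of every level-$j$ slab, add a spine to the graph of $f_j$. By (6), these total at most $kQ/M\le1$.
2. If a level-$j$ period $I$ is not live, or the set $S$ of the $j$th item omits the label of $w$, add a spine to the center of column $g_j$ at height $z_I$. Its length is at most $s_j$. The expected total is at most $2\mu k/P=2$.

A spine of the second kind meets every partner belonging to that period. If it is absent, the slot chosen by each such partner serves the item. Then $\Lambda_j=1$ at the corresponding midpoint, and a spine of the first kind meets that partner. By (7), $W^*\le5+3+1+2=11$.

**Unsatisfiable formulas.** Suppose a layout has $W\le\alpha$. Fix a level, prefix and period, and define

$$\Phi(p)=\bigl(\bar p-f_{j-1}(z)\bigr)/s_j .$$

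This map is $(3/s_j)$-Lipschitz. For each $u$ and column $g$ define two sets.

- $L_{u,g}$ contains a slot if $T_u$ has a point with $|\Phi-g|\le1/4$ in a level-$j$ slab of that slot, in any period.
- $O_{u,g}$ contains an offset $y$ if $T_u$ has a point with $|\Phi-g-y|\le\delta/3$.

Choose one witness point for each element of each set. For the first family, split the witnesses by the parity of the position of their slab. Within a parity class they are at least $s_j/6$ apart. For the second family they are at least $\delta s_j/9$ apart. Packing gives

$$\sum_g|L_{u,g}|\le2+24|T_u|/s_j,\qquad \sum_g|O_{u,g}|\le1+18|T_u|/(\delta s_j).$$

Average over the $P$ columns and over all axons. By (7),

$$\mathbb E\bigl(|T_u|/H_j\bigr)\le\alpha,\qquad \mathbb E|L_{u,g}|\le26\alpha,\qquad\mathbb E|O_{u,g}|\le380\alpha\beta .$$

Call $u$ *modest* if $|T_u|\le\beta H_j$, $|L_{u,g}|\le\beta$ and $|O_{u,g}|\le2\beta^2$. By Markov's inequality this fails with probability at most $(1+26+190)/1000<1/4$. So, with probability at least $1/2$ over the level, prefix, period and column, at least half of $U$ is modest.

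The $j$th item and offset are independent of these choices. Apply Lemma 2 to the item, and then use the fact that $O_{u,g}$ contains at most half of the offsets. With probability at least $1/32$ over the level $j$, period $I$ and dendrite $v$, the dendrite has a modest partner $u$ belonging to $I$ such that

$$\text{no slot of }L_{u,g_j}\text{ serves the }j\text{th item},\qquad y_j\notin O_{u,g_j}.$$

Call $(j,I)$ *marked* for $v$ in this case.

Every point of this $T_u$ satisfies $|\bar p-f_j(z)|>\delta s_j/3$. Otherwise it has $|\Phi-g_j|\le1/7+\delta/3\le1/4$. Its slab, if it has one, then belongs to a slot of $L_{u,g_j}$, so $\Lambda_j(z)=0$. This puts $y_j$ in $O_{u,g_j}$, a contradiction.

Now fix $v$ and put $\phi(p)=|\bar p-f_k(z)|$. This function is 3-Lipschitz and vanishes at $x_v$. For each marked pair choose a contact point $p\in T_v\cap T_u$. By (6) and modesty,

$$\delta s_j/4\le\phi(p)\le4\beta H_j .$$

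On the ball of radius $\delta s_j/24$ about $p$, the function $\phi$ lies in $[\delta s_j/8,\,5\beta H_j]$. So $T_v$ has length at least $\delta s_j/24$ in this ball.

These ranges of $\phi$ are disjoint for different levels, because $M>800\beta^2P$. At one level, the center of each ball is within $\beta H_j$ in height of its $z_I$. A point therefore lies in at most $3\beta$ of the balls. Summing over marked pairs and averaging gives

$$\mathbb E|T_v|\ \ge\ \frac{k}{32}\cdot\frac{\delta}{24P}\cdot\frac1{3\beta}
=\frac1{46080\,\beta^2\mu}>2\alpha .$$

This contradicts (7). Hence $W^*\ge\alpha$.

**Size.** The numbers $m$, $1/\mu$, $Q$, $k$ and $M$ are all $2^{O(r)}$. The number of arbors and a common denominator of the cross-sections are therefore at most $n_0^{2^{O(r)}}$. Rescaling and normalization give a diagram with equal cross-sections and the same gap $\alpha/11$. Its size $n$ and its construction time are at most $n_0^{2^{O(r)}}$.

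For constant $\alpha$ this is polynomial, which proves the first claim of Theorem 4. For the second, take $\alpha=\lfloor\log\log n_0/\log\log\log n_0\rfloor$. Then $r=O(\log\log n_0)$, the construction takes quasi-polynomial time, and $\log\log n=O(\log\log n_0)$. The gap exceeds $c\log\log n/\log\log\log n$ for a small constant $c$. ∎
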